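# Trapping of Chaotic Bursts by Periodic Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A burst of the chaotic Rulkov map is thought to end when the slow variable drifts into the crisis of the spiking attractor. We ask whether it gets there as the slow rate $\sigma$ tends to zero. For $4<\alpha<8/\sqrt3$ and a cell that leaves rest on its own, the answer depends on the position of the crisis fixed point relative to the slow nullcline. If that point lies on the spiking side, every burst lasts a time of order $1/\sigma$. If it lies on the other side, as it does for the standard choice $\beta=\sigma$, periodic windows turn the slow variable back. Under small bounded noise of amplitude at least $e^{-c/\sigma}$, a burst then outlasts $e^{c/\sigma}$ iterations with probability exponentially close to one. For an open dense set of $\alpha$, it never ends with such probability. Sufficiently weak mean-field coupling does not release it. Without noise or coupling, for the same open dense set and small $\sigma$, an open set of rest states produces endless bursts.

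---

Bursting in neuron models is usually explained by freezing the slow variable, finding the attractors of the fast subsystem, and averaging over them. For square-wave bursters with periodic spikes, the transition to continuous spiking occurs when the saddle that ends the burst crosses the slow nullcline [1]. Rulkov applied fast–slow analysis to chaotic spikes, using a map that has since become a standard neuron model [2,3]. In his account the spikes drive the slow variable down until their attractor is destroyed in a crisis. Chaos makes the duration of the burst fluctuate, and coupling suppresses the fluctuations.

Jaquette *et al.* [4] studied this map with simulations and with a model in which the spikes are independent random numbers. They concluded that, for each fixed $\alpha$, the bursts become regular once the slow rate is small enough. However, the way to the crisis is interrupted by periodic windows, and a slow enough variable resolves even the narrow ones. Does it reach the crisis at all? If it is held back, can weak coupling release it? Trapping by windows has been observed in logistic maps with other feedback rules [5,6], and atypical periodic orbits are known to control tipping under chaotic forcing [7]. Metastability of slow variables has been proved for uniformly hyperbolic fast dynamics [8], which excludes maps with a critical point.

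In this paper we answer these questions for the network of Ref. [2] with a small added noise,

$$
\begin{aligned}
x(i,n+1)&=\frac{\alpha_i}{1+x(i,n)^2}+y(i,n)+\frac{\epsilon}{N}\sum_{j=1}^N x(j,n)+\eta\,\xi(i,n),\\
y(i,n+1)&=y(i,n)-\sigma_i x(i,n)-\beta_i .
\end{aligned}\tag{1}
$$

The $\xi(i,n)$ are independent, with a density $\varphi$ supported in $[-1,1]$ whose square root is Lipschitz on $\mathbb R$. An example is $\cos^2(\pi t/2)$ on $[-1,1]$. Put $b_i=\beta_i/\sigma_i$ and $s=y+\alpha_i$. We assume that all cells have $0<\alpha_i\le5$, $0<b_i<2$ and $0<\sigma_i\le 1/18$, and start with $|x|\le16$, $|s|\le9$. A single cell is the case $N=1$, $\epsilon=0$.

We observe cell 1 and drop its index. It obeys

$$
x_{n+1}=F_{s_n}(x_n)+\zeta_n,\qquad s_{n+1}=s_n-\sigma(x_n+b),\tag{2}
$$

where $F_s(x)=s-g(x)$, $g(x)=\alpha x^2/(1+x^2)$, and the input $\zeta_n$ collects the coupling and the noise. Throughout, this cell has

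$$
4<\alpha<8/\sqrt3,\qquad\text{that is,}\qquad \alpha=2(u+1/u)\ \text{ with }\ 1<u<\sqrt3 .
$$

This is the range in which the attractor born at the fold of the rest state ends in an external crisis [2]. The crisis occurs at $s=u$ and involves the fixed point $x=-u$. The fold occurs at $x=-v$, $s=s_f$, where $v\in(u,\sqrt3)$ solves $g'(v)=1$ and $s_f=g(v)-v$.

A *rest state* is a point with $-16\le x\le-v$ and $-9\le s\le s_f$. For an orbit that starts at rest, the onset and the duration of the burst are

$$
\tau=\min\{n: x_n\ge0\},\qquad T=\min\{n>0: x_{\tau+n}\le -v\}.
$$

We shall see that $\tau$ is finite when $b<v$ and the perturbation is small. The duration behaves in two very different ways.

**Theorem 1.** *Let $u<b<v$. There is $c>0$ such that, if $\sigma\le c$ and $|\zeta_n|\le c$ for all $n$, every burst from rest satisfies $c/\sigma\le T\le 1/(c\sigma)$ and ends in a rest state.*

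**Theorem 2.** *Let $0<b<u$. There is $c>0$, depending only on $\alpha$, $b$ and $\varphi$, such that if*

$$
\sigma\le c,\qquad e^{-c/\sigma}\le\eta\le c,\qquad |\epsilon|\le c\min\big(1,\eta\sqrt N\big),\tag{3}
$$

*then $\Pr(T\le e^{c/\sigma})\le e^{-c/\sigma}$ from every rest state.*

**Theorem 3.** *Fix $0<b<\sqrt3$. For an open dense set of those $\alpha\in(4,8/\sqrt3)$ for which $u>b$, the following hold.*

*(a) There is $c=c(\alpha,b,\varphi)>0$ such that (3) implies $\Pr(T<\infty)\le e^{-c/\sigma}$ from every rest state.*

*(b) If $\epsilon=\eta=0$ and $\sigma$ is small enough, the cell has an attracting periodic orbit whose basin contains a nonempty open set of rest states with $T=\infty$.*

*For a residual set of these $\alpha$, the number of orbits as in (b) tends to infinity as $\sigma\to0$.*

For $b>1$ the dividing line is $\alpha=2(b+1/b)$. The choice $\beta=\sigma$, made for the single cells of Refs. [2,4], gives $b=1<u$. It therefore falls under Theorem 2 for *every* $\alpha$ in the range.

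Below, "the perturbation is small" means that $\sigma$ and $\sup|\zeta_n|$ are less than a constant depending on $\alpha$, $b$ and the quantities already chosen. *Frozen* orbits are those with $\sigma=\zeta_n=0$.

*Rest and firing.* As long as its input satisfies $|\zeta_n|\le1$, every cell obeys

$$
|x_n|\le16,\qquad |s_n|\le10,\qquad |s_{n+1}-s_n|\le18\sigma .\tag{4}
$$

This follows by induction from $s_n-6\le x_{n+1}\le s_n+1$. Indeed, if $s_n>9$ then $x_n>2$ and $s$ decreases, while if $s_n<-9$ then $x_n<-7$ and $s$ increases. In the network, $|\zeta_n|\le\eta+16|\epsilon|$.

On $x>0$ the function $g'(x)=2\alpha x/(1+x^2)^2$ has a single maximum, which is less than 4. Its values at $1/3$, $1$, $u$ and $\sqrt3$ are $0.54\alpha$, $\alpha/2$, $4/(1+u^2)>1$ and $\sqrt3\alpha/8<1$. Hence $h(x)=g(x)-x$ increases on $[1/3,v]$, and attains its maximum $s_f$ over $[0,\infty)$ only at $v$. We have

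$$
F_s(x)-x=s-h(|x|)\quad(x\le0),\qquad F_s^2(0)=-h(s),\tag{5}
$$

$$
s-h(s)=\frac{2s(s-u)(s-1/u)}{1+s^2}.\tag{6}
$$

In particular $h(u)=u<s_f<v$. For $u\le s<s_f$, the middle fixed point is $-w(s)$, where $h(w)=s$ and $u\le w<v$. It is repelling, and $w(s)>s$ when $s>u$.

**Lemma 1.** *Let $b<v$ and $\rho>0$. If the perturbation is small, every orbit from rest has $\tau<\infty$ and $|s_\tau-s_f|\le\rho$.*

*Proof.* Fix $b'\in(b,v)$ and put $d=s_f-\max_{[0,b']}h>0$. We may assume $\rho\le d$. Until the first time $t$ with $x_t>-b'$, the variable $s$ gains at least $\sigma(b'-b)$ per step. Hence $t<\infty$.

If $s_n<s_f-\rho/2$ and $x_n\le-v$, then $x_{n+1}\le F_{s_n}(-v)+\zeta_n\le-v$. Therefore $s_t\ge s_f-\rho/2$. If $s_n\ge s_f+\rho/2$ and $x_n\le0$, then $x$ gains at least $\rho/4$, by (5). This can happen only a bounded number of times before $t$, so $s_t\le s_f+\rho/2+O(\sigma)$.

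Finally, $x$ gains at least $d/8$ per step while $-b'<x_n<0$ and $s_n\ge s_f-3\rho/4$. Thus $\tau-t$ is bounded and $s_\tau=s_t+O(\sigma)$. ∎

**Lemma 2.** *Let $b<v$, $u<s_*<s_f$ and $r>0$. If the perturbation is small, then $|x_n|\le s_n+r$ and $x_n>-v$ from time $\tau$ up to and including the first later time at which $s_n<s_*$.*

*Proof.* We may take $r$ small. At the onset, $0\le x_\tau\le s_{\tau-1}+\zeta_{\tau-1}\le s_\tau+r$. If $|x_n|\le s_n+r$, then

$$-h(s_n)-4r+\zeta_n\le x_{n+1}\le s_n+\zeta_n .$$

Both $s-h(s)$ and $v-h(s)$ have positive lower bounds on $[s_*,10]$, so the induction continues. ∎

Thus a burst starts at $s\approx s_f$ and cannot end until $s$ has come down to the crisis.

*Finite bursts.* We prove Theorem 1. Choose $s_*\in(u,s_f)$ with $w_*=w(s_*)<b$, and let

$$
\mathcal A=\{-v\le x\le16,\ -10\le s\le s_*\}\cup\{|x|\le s,\ s_*\le s\le v\}.
$$

We first show that every frozen orbit that stays in $\mathcal A$ has lower time average of $x$ at least $-w_*$. If $s\le s_*$, this is immediate from (5), because a point of $[-v,-w_*)$ moves left until it leaves $\mathcal A$.

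If $s>s_*$, put $\Delta=s-u$ and $\chi=s-h(s)$. By (6), $\chi\ge\Delta^2/2$. After one step the orbit lies in $[-h(s),s]$. Consider a maximal run of consecutive points below $-u$. The depth $-u-x$ is at most $\Delta-\chi$ at the start of the run, and by (5) it decreases by at least $\chi$ per step. The depths therefore sum to at most $\Delta^2/(2\chi)\le1$. The point preceding the run has $g(x)>s+u>g(u)$ and is not below $-u$. It thus exceeds $u$, and lies more than 2 above $-u$. Hence the lower average is at least $-u>-w_*$.

It follows that there are $Q$ and $r>0$ with the following property. If the perturbation is small, any $Q$ consecutive states within distance $r$ of $\mathcal A$ satisfy $\sum(x_n+b)\ge1$. Otherwise, let $Q\to\infty$ while $r$ and the perturbation tend to zero. The empirical measures of the exceptional segments accumulate on a probability measure on $\mathcal A$ that is invariant under the frozen map and has mean $x$ at most $-b$. This contradicts the ergodic theorem and the bound just proved.

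Apply Lemma 2 with a level $s_{**}\in(u,s_*)$, and cut the burst into blocks of $Q$ steps. Suppose that each earlier block has lowered $s$. Then, in the current block, $s_n$ exceeds no earlier value in the burst by more than $36Q\sigma$. If $s$ has not yet been below $s_{**}$, Lemmas 1 and 2 give $|x_n|\le s_n+r$ and $s_n\le v$. If it has, then $s_n<s_*$. In both cases the block lies within $r$ of $\mathcal A$ and lowers $s$ by at least $\sigma$.

By (4) there are at most $12/\sigma$ complete blocks. The lower bound on $T$ follows from (4) and Lemmas 1 and 2. At the final time $n$ we have $s_n<s_*$, and $s_n>-9$ because $s_{n-2}\ge x_{n-1}-1>-3$. The cell is again at rest. ∎

*Periodic windows.* When $b<u$, the fixed point $-u$ pushes the slow variable up. We now construct attracting cycles that spend long times near it.

Let $z(s)=\sqrt{s/(\alpha-s)}$ be the positive zero of $F_s$. For $u\le s\le\sqrt3$,

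$$
\tfrac13<z(s)<1,\qquad F_s'<-2\ \text{ on }[\tfrac13,1],\qquad F_s(\tfrac13)>z(s).\tag{7}
$$

The first two statements follow from $\alpha/10<s<\alpha/2$ and the values of $g'$ above. They give $0<z'(s)<1/2$, so the third needs checking only at $s=u$. There it reads $4u/5-1/(5u)>u/\sqrt{u^2+2}$, which holds because $3/5>1/\sqrt3$.

By a *window cycle* we mean a cycle of $F_s$ in $(-w(s),w(s))$, with $u<s<s_f$ and multiplier of modulus less than one. It continues smoothly in $s$, and we write $m(s)$ for its mean. We call it *balanced* if $m(s)=-b$ and $m'(s)>0$.

**Lemma 3.** *If $b<u$, there is a window cycle with $m<-b$. For fixed $b$ and any $p_0$, the values of $\alpha$ with a balanced cycle of period at least $p_0$ form an open dense subset of $\{\alpha: u>b\}$.*

*Proof.* Take $s\in[u,u+\rho]$ with $\rho$ small, and build a backward orbit $z_0=0$, $F_s(z_j)=z_{j-1}$. Choose the positive preimage for $1\le j\le l$ and the negative one for $l<j\le l+k$. By (7), the first points lie in $(1/3,z(s)]$, where $F_s'<-2$. The others lie in $(-w(s),-1/3)$, where $F_s'\ge\mu$ for some constant $\mu\in(1,2)$.

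The positive points therefore approach the positive fixed point exponentially fast, and the negative points approach $-w(s)$ exponentially fast. The derivatives in $s$ satisfy

$$
z_j'=(z_{j-1}'-1)/F_s'(z_j).\tag{8}
$$

They are uniformly bounded, and $z'_{l+k}\to-1/(g'(w)-1)=-w'(s)$ as $k\to\infty$. These estimates are uniform in $l$, in $s$, and in $\alpha$ on compact intervals.

The function $H(s)=F_s^2(0)-z_{l+k}(s)$ thus converges in $C^1$ to $w(s)-h(s)$. The limit vanishes at $s=u$, where its derivative is

$$\frac1{\lambda-1}-(\lambda-1)>0,\qquad \lambda=\frac4{1+u^2}\in(1,2).$$

Also $H(u)=-u-z_{l+k}<0$. After shrinking $\rho$, for large $k$ we have $H'\ge\mathrm{const}>0$, and $H$ has a unique zero $s_{k,l}\in(u,u+\rho)$. This zero depends continuously on $\alpha$ and tends to $u$ as $k\to\infty$.

At $s=s_{k,l}$ there is a superstable cycle $0\to s\to z_{l+k}\to\dots\to z_1\to0$ of period $p=k+l+2$. Its mean is

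$$
m=\frac{-ku+lq}{k+l}+o(1)\quad(k\to\infty),\qquad q=\frac{\sqrt{1+u^2}-1}{u},\tag{9}
$$

where $q$ is the positive fixed point of $F_u$. Taking $l=0$ proves the first assertion.

Next we show that $m'>0$ for even $l$ and large $k$. Let $\omega_j$ be the derivative in $s$ of the cycle point that continues $z_j$. The $\omega_j$ also satisfy (8). Hence $\omega_j=z_j'+\omega_0/D_j$, where $D_j=F_s'(z_1)\cdots F_s'(z_j)$ and $D_0=1$.

Since $F_s'(0)=0$, the cycle point at $x=s$ has derivative 1, and the next one has derivative $\omega_{l+k}=-h'(s)$. This gives $\omega_0=D_{l+k}H'(s)$, and so

$$
p\,m'=O(p)+D_{l+k}H'(s)\sum_{j=0}^{l+k}D_j^{-1}.
$$

The terms with $j\le l$ alternate in sign, with ratios of modulus below $1/2$, so their sum is at least $1/2$. For even $l$ the remaining terms are positive and $D_{l+k}\ge\mu^{p-2}$. Hence $m'>0$ for large $k$.

Finally, put $\theta(\alpha)=(q+b)/(q+u)$, which lies in $(0,1)$ when $u>b$. As a function of $u>0$ it is analytic and positive, and it tends to zero at infinity. It is therefore constant on no interval. In any interval of $\alpha$, choose $\alpha_1$, $\alpha_2$ and $\theta_0$ with $\theta(\alpha_1)<\theta_0<\theta(\alpha_2)$.

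Let $k\to\infty$ with $l$ even and $k/(k+l)\to\theta_0$. By (9), $m+b\to(q+u)(\theta(\alpha)-\theta_0)$. So for large $k$ the function $m+b$ vanishes somewhere between $\alpha_1$ and $\alpha_2$. This proves density. Openness follows from the implicit function theorem. ∎

*Capture.* A window acts on the slow variable only if the orbit finds its cycle while passing through. We show that it almost always does.

Fix a window cycle of period $p$ at $s=s^\circ$, and write $F=F_{s^\circ}$ and $w=w(s^\circ)$. We use three classical facts about interval maps [9].

1. For a $C^3$ map with negative Schwarzian derivative, every nonrepelling cycle attracts a critical point or an endpoint of the interval (Singer).
2. For a $C^2$ map, a compact forward invariant set that contains no critical points and no nonrepelling cycles is uniformly expanding (Mañé).
3. Such an expanding set has zero Lebesgue measure.

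The map $F$ preserves $[-w,w]$ and sends both endpoints to a repelling fixed point. It is a Möbius function of $x^2$, so its Schwarzian derivative is negative. Hence our cycle attracts $0$, and all other cycles in $[-w,w]$ repel. The complement $K$ of its basin in $[-w,w]$ is therefore a uniformly expanding set of measure zero.

Fix $w'\in(s^\circ,w)$. By (5), $F$ maps $I=[-w',w']$ into its interior. Let $U$ be a union of small open intervals around the cycle, with $F(\overline U)\subset U$ and $|(F^p)'|<1$ on $\overline U$. Put $W=[s^\circ-\delta,s^\circ+\delta]\subset(u,s_f)$.

If $\delta$ and the perturbation are small, an orbit cannot leave $I$, or leave $U$, while $s_n\in W$. Moreover, frozen orbits in $\overline U\times W$ converge uniformly to the continued cycle. So for each $d>0$ there is $Q$ such that, for small perturbations,

$$
x_n\in U,\ s_n\in W\quad\Longrightarrow\quad\Big|\frac1Q\sum_{j=0}^{Q-1}x_{n+j}-m(s_n)\Big|<d .\tag{10}
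$$

Set $L=\lfloor\delta/(40\sigma)\rfloor$. By (4), $s$ changes by at most $0.45\,\delta$ in $L$ steps.

**Lemma 4.** *There are $M$ and $C$ such that the following holds for small $\delta$ and small perturbations. For any fixed input sequence and any $s_0$ with $|s_0-s^\circ|\le\delta/2$, the set of $x_0\in I$ with $x_L\notin U$ has Lebesgue measure at most $C\,2^{-L/M}$.*

*Proof.* Uniform expansion gives $r_0>0$ with the following property. For every $M$, each $x\in K$ is interior to a closed interval that $F^M$ maps diffeomorphically onto $[F^Mx-r_0,F^Mx+r_0]$. The distortion is bounded independently of $M$ and $x$, and the lengths of these intervals tend to zero uniformly as $M\to\infty$.

Choose finitely many such intervals $J_i$ whose interiors cover $K$ with multiplicity at most two. Put $\Lambda_i=\min_{J_i}|(F^M)'|$. Bounded distortion gives $\sum_i\Lambda_i^{-1}\le C\,|\bigcup_i J_i|$, and this tends to zero because $K$ has measure zero. Fix $M$ so that $\sum_i\Lambda_i^{-1}\le1/4$.

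The part of $I$ outside the interiors of the $J_i$ is a compact subset of the basin. It is carried into $U$ in some fixed number $n_1$ of steps, and this remains true for small $\delta$ and small perturbations. Hence $x_L\notin U$ implies that $x_{jM}\in\bigcup_i J_i$ for all $j\le j_1=\lfloor(L-n_1)/M\rfloor$.

Call a curve *flat* if it is the graph, over an interval of $x$, of a $C^1$ function with slope at most $\vartheta$ in modulus. Take $\vartheta$ and $\delta$ small, and then the perturbation small. Along a flat curve in $J_i\times W$ we have

$$
|dx_M/dx_0|\ge\Lambda_i/2\ge2,\qquad |ds_M/dx_0|\le\vartheta+O(\sigma)\le2\vartheta ,
$$

so its image after $M$ steps is again flat.

Start from the flat curve $I\times\{s_0\}$. By induction, the points with $x_{jM}\in J_{i_j}$ for $0\le j<j_1$ form an interval of length at most $|I|\prod_j(2/\Lambda_{i_j})$. The sum of these lengths over all sequences $(i_j)$ is at most $|I|\,2^{-j_1}$. ∎

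In the network the input is not fixed, because it depends on the observed cell through all the others. We remove this dependence by a change of measure, a familiar device for mean-field systems [10].

**Lemma 5.** *Fix a small $\delta$ and assume (3) with $c$ small enough. Let $t$ be a stopping time. On the event that $t<\infty$, $x_t\in I$ and $|s_t-s^\circ|\le\delta/4$,*

$$\Pr\big(x_{t+L+1}\notin U\mid\text{history up to }t\big)\le e^{-3c/\sigma}.$$

*Proof.* Put $\kappa=16c/\sqrt N\le1$ and $\psi=(\varphi+\kappa^2\mathbf 1_{[-2,2]})/(1+4\kappa^2)$. Define a reference network for the steps $t,\dots,t+L$. Delete the term $\epsilon x(1,n)/N$ from the equation of every cell, and replace the $\xi(j,n)$ by independent variables $\tilde\xi(j,n)$ with density $\psi$. Its inputs are at most $18c$ in modulus, so (4) still holds.

The true network obeys the same equations with $\tilde\xi(j,n)=\xi(j,n)+a_n$, where $a_n=\epsilon x(1,n)/(N\eta)$. By (3), $|a_n|\le\kappa$. Its likelihood ratio with respect to the reference network is

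$$Z=\prod_{n,j}\frac{\varphi(\tilde\xi(j,n)-a_n)}{\psi(\tilde\xi(j,n))}.$$

Since $\sqrt\varphi$ is Lipschitz, for $|a|\le\kappa$ we have on $[-2,2]$

$$|\varphi(\cdot-a)-\psi|\le C\kappa\sqrt\varphi+C\kappa^2\le C'\kappa\sqrt\psi .$$

It follows that $\int\varphi(\cdot-a)^2/\psi\le1+C\kappa^2$. Conditioning step by step, the reference expectation of $Z^2$ is at most $(1+C\kappa^2)^{N(L+1)}\le e^{Cc^2(L+1)}$.

In the reference network, cells $2,\dots,N$ evolve independently of cell 1. Condition on their noise and on $\tilde\xi(1,n)$ for $n>t$. Then $s_{t+1}$ and all later inputs of cell 1 are fixed, while $x_{t+1}\in I$ has density at most $C/\eta$. By Lemma 4, the reference probability of $x_{t+L+1}\notin U$ is at most $C\eta^{-1}2^{-L/M}$.

By the Cauchy–Schwarz inequality, the true probability is at most

$$
C\exp\Big(Cc^2(L+1)+\frac{c}{2\sigma}-\frac{L\ln2}{2M}\Big).
$$

The constants $C$, $M$ and $\delta$ do not depend on $c$ or $N$. For small $c$ and $\sigma\le c$, this bound is below $e^{-3c/\sigma}$. ∎

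*Trapping.* To prove Theorem 2, take a window cycle with $m(s^\circ)<-b$. Choose $\delta$ and $d$ so that $m<-b-d$ on $W$. By Lemma 1, $s_\tau>s^\circ+\delta$. By Lemma 2, the burst cannot end before the first time $n>\tau$ at which $s_n<s^\circ-\delta$.

Suppose that $n$ is finite, and let $t$ be the last time before $n$ with $s_t\ge s^\circ$. Then $|s_t-s^\circ|\le18\sigma$, and $x_t\in I$ by Lemma 2. Also $n>t+L+1$, and $s$ stays in $W$ from time $t$ to time $n-1$.

If $x_{t+L+1}$ were in $U$, the orbit would stay in $U$ until time $n$. By (10), every complete block of $Q$ steps would raise $s$. We would get $s_n\ge s^\circ-\delta/2-18Q\sigma$, a contradiction.

So $T\le e^{c/\sigma}$ requires the exceptional event of Lemma 5 at one of the stopping times $\tau+j$ with $0\le j\le e^{c/\sigma}$. The probability of this is at most $(e^{c/\sigma}+1)e^{-3c/\sigma}\le e^{-c/\sigma}$. ∎

For Theorem 3, let $\alpha$ belong to the open dense set of Lemma 3 with $p_0=1$, and take a balanced cycle. Choose $\delta$ so that $m'>0$ on $W$. Choose $d$ so that $|m(s)+b|>d$ for $\delta/4\le|s-s^\circ|\le\delta$.

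Let $t$ be the first time after $\tau$ with $s_t\le s^\circ$. If $t=\infty$, then $T=\infty$ by Lemma 2. Otherwise $|s_{t+L+1}-s^\circ|\le\delta/2$, and by Lemma 5 we have $x_{t+L+1}\in U$ except with probability $e^{-3c/\sigma}$. From then on, (10) shows that each block of $Q$ steps starting with $|s-s^\circ|\ge\delta/4$ moves $s$ toward $s^\circ$. Each block changes $s$ by at most $18Q\sigma$. Hence $s$ never leaves $W$, and $T=\infty$. This proves part (a). ∎

*Endless bursts without noise.* It remains to prove Theorem 3(b). Let $R$ be the map (2) with $\zeta=0$. Let $\hat x(s)$ be a point of the continued balanced cycle, and put $X=x-\hat x(s)$. In these coordinates

$$R^p(X,s)=\big(A(X,s,\sigma),\ s-\sigma B(X,s,\sigma)\big),$$

where $A$ and $B$ are smooth, $A(0,s,0)=0$ and $B(0,s,0)=p(m(s)+b)$. At $(0,s^\circ,0)$ we have $|A_X|<1$, $A_s=0$, $B=0$ and $B_s>0$.

Use the norm $\max(\Gamma|X|,|s-s^\circ|)$, with $\Gamma$ so large that $|B_X|/\Gamma<B_s/2$ at this point. On a small closed ball $\mathcal B$, independent of $\sigma$, the two components of $R^p$ have Lipschitz constants at most $1-c_1$ and $1-c_1\sigma$ for some $c_1>0$. They displace the center by $O(\sigma)$ and $O(\sigma^2)$, respectively.

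For small $\sigma$, therefore, $R^p$ is a contraction of $\mathcal B$ into itself. Its fixed point gives an attracting periodic orbit within $O(\sigma)$ of the cycle. Since the cycle attracts $0$, there is $\rho_1>0$ such that, for small $\sigma$, every point $(0,s)$ with $|s-s^\circ|\le\rho_1$ enters the interior of $\mathcal B$ in a bounded time. We take $\mathcal B$ and $\rho_1$ so small that $s$ stays in the interior of $W$ along these orbits.

We now steer a rest state to such a point. The segment from $P=(-v,0)$ to $R^2P$ consists of rest states. Parametrize it by $\nu\in[0,1]$ and put $n=\tau(P)-1$, so that $\tau=n-1$ at $\nu=1$.

Let $\nu_1>0$ be the first parameter with $\tau<n$. By continuity, at $\nu_1$ we have $x_j\le0$ for all $j<n$, and so $x_\tau=0$. Then $x_{\tau+1}=s_\tau>1$ by Lemma 1, which forces $\tau+1=n$. Thus $x_n$ is negative at $\nu=0$ and exceeds 1 at $\nu_1$. Hence there is a closed interval $E_n\subset(0,\nu_1)$ on which $\tau=n$ and

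$$
\tfrac13\le x_n\le z(s_n),\quad\text{with the two bounds attained at its two ends.}\tag{11}
$$

By Lemma 1, $|s_n-s_f|\le\rho$ on $E_n$, where $\rho$ is as small as we wish.

Suppose that (11) holds at time $j$ on an interval $E_j$. Then $s$ falls by between $\sigma/3$ and $3\sigma$ in the next step. By (7), $x_{j+1}>z(s_{j+1})$ at one end of $E_j$, and $x_{j+1}=0$ at the other. So (11) holds at time $j+1$ on some $E_{j+1}\subset E_j$. We continue until the first $j$ for which $s_j\le s^\circ$ somewhere on $E_j$. Then $j-n\le3/\sigma$.

By (7), the differences between two orbits starting in $E_j$ satisfy $|\Delta x_i|\le\frac12(|\Delta x_{i+1}|+|\Delta s_i|)$ for $n\le i<j$. Summing, and using the equation for $s$, we obtain

$$
|\Delta s_k|\le2\rho+\sigma+\sigma\sum_{i=n}^{k-1}|\Delta s_i|\qquad(n\le k\le j).
$$

Gronwall's inequality gives $|\Delta s_j|\le e^3(2\rho+\sigma)$. For small $\rho$ and $\sigma$, we therefore have $|s_{j+1}-s^\circ|\le\rho_1$ on all of $E_j$.

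At one end of $E_j$ we also have $x_{j+1}=0$. This orbit enters the interior of $\mathcal B$, and it keeps $s>s^\circ-\delta$ after its onset. The same holds for all nearby rest states. They converge to the periodic orbit, and they have $T=\infty$ by Lemma 2.

Finally, let $\alpha$ lie in the open dense sets of Lemma 3 for all $p_0$. These $\alpha$ form a residual set, and each has infinitely many balanced cycles. Any finite number of the cycles yield distinct attracting orbits once $\sigma$ is small enough. This completes the proof of Theorem 3. ∎

The mechanism can be summarized as follows. Close to the crisis there are attracting cycles that spend almost all their time near the crisis fixed point. A slowly drifting orbit has a time of order $1/\sigma$ to find such a cycle, and it misses with exponentially small probability. The fixed point therefore decides whether the drift can continue, whatever the average over the chaotic attractor may be. The criterion known for periodic bursters [1] reappears in this way for a chaotic one.

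For $b<u$ and noise as in (3), the fast–slow picture of Refs. [2,4] thus describes an intermediate range of $\sigma$, and fails in the limit $\sigma\to0$. At a fixed small noise level, any coupling that restores bursts of length $O(1/\sigma)$ must exceed a threshold that does not vanish with $\sigma$. For $N\ge\eta^{-2}$, our lower bound on this threshold is independent of the noise as well.

We close with the limits of these results. The constant $c$ is very small. A rough estimate, not used above, indicates that for $\alpha=4.1$ and $b=1$ the first reversing cycle with $l=0$ has period 21 and is stable in a window narrower than $10^{-9}$. Simulations at $\sigma=10^{-3}$ step over it, so there is no conflict with the numerical findings of Refs. [2,4]. We have not shown that stronger coupling removes the trap. With exactly zero noise, Theorem 3(b) makes the mean duration over uniformly distributed rest states infinite, but we have not proved that most of these states are trapped.
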